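\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem*{theorem}{Theorem}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Extremes of $N$ non-intersecting Brownian excursions for large $N$:\\ a short proof of the Painlev\'e II formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Schehr's formula for the large $N$ limit of the joint probability density function (jpdf) of the maximal height of $N$ non-intersecting Brownian excursions and of the time at which it is reached. The limit $P(s,w)$ involves the GOE Tracy--Widom distribution and a psi-function for the Hastings--McLeod solution of Painlev\'e II. The method of images expresses the jpdf through single contour integrals of elementary functions, whose limits follow by dominated convergence. The rescaled densities converge locally uniformly and in $L^1$. To identify the limit we quote only the classical expressions of the Hastings--McLeod solution and of the Tracy--Widom distribution in terms of the kernel $\Ai(x+y+s)$. We also obtain a short proof that the marginal density of the position satisfies $\log P(w)=-|w|^3/12+O(|w|^{3/2})$ as $|w|\to\infty$.
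\end{abstract}

\section{Introduction}

The ground state of a directed polymer with one free end, in a random medium in $1+1$ dimensions, has two basic observables: its energy and the position of its endpoint \cite{HZ}. For long polymers in solvable models, their fluctuations are those of the maximum of $\mathcal A_2(u)-u^2$ and of its position, where $\mathcal A_2$ is the Airy$_2$ process \cite{PS,Joh}. Two formulas for the corresponding jpdf appeared at about the same time. Moreno Flores, Quastel and Remenik \cite{MQR} expressed it through the resolvent of an integral operator. Schehr \cite{Sch} found a formula in terms of Painlev\'e II by taking the large $N$ limit in a model of $N$ vicious walkers. This limit theorem is the subject of the present paper.

The model consists of $N$ non-intersecting Brownian excursions $x_1(\tau)<\dots<x_N(\tau)$ on the unit time interval \cite{TW07,KIK}. One takes $N$ standard Brownian bridges with positive, ordered endpoints, conditions them to meet neither each other nor the origin, and passes to the weak limit as all the endpoints tend to $0$. Let $M$ be the maximum of $x_N$ and $\tau_M$ its position. The law of $M$ was computed in Refs.~\cite{SMCR,KIK}, and its large $N$ limit was found in Ref.~\cite{FMS} and proved in Ref.~\cite{Lie}. The jpdf $P_N$ of $(M,\tau_M)$ was computed in Ref.~\cite{RS}. We always take its continuous version.

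To describe the limit, let $q$ be the Hastings--McLeod solution of $q''=2q^3+sq$, with $q(s)\sim\Ai(s)$ as $s\to\infty$, and let
\begin{equation}\label{F1}
\cF_1(s)=\exp\Big(-\frac12\int_s^\infty\big[(x-s)q(x)^2+q(x)\big]dx\Big)
\end{equation}
be the GOE Tracy--Widom distribution \cite{TW96}. The Lax pair of Refs.~\cite{FN,BI} is
\begin{equation}\label{lax}
\partial_\zeta\Phi=A\Phi,\qquad \partial_s\Phi=B\Phi,
\end{equation}
\[
A=\begin{pmatrix}4\zeta q&4\zeta^2+s+2q^2+2q'\\-4\zeta^2-s-2q^2+2q'&-4\zeta q\end{pmatrix},\qquad
B=\begin{pmatrix}q&\zeta\\-\zeta&-q\end{pmatrix}.
\]
The psi-function is its unique solution such that, for real $s$ and $\zeta\to\pm\infty$,
\begin{equation}\label{asym}
\Phi_1=\cos\theta+O(\zeta^{-1}),\qquad \Phi_2=-\sin\theta+O(\zeta^{-1}),\qquad \theta=\theta(\zeta,s)=\tfrac43\zeta^3+s\zeta .
\end{equation}
As in Ref.~\cite{Sch}, we set
\begin{equation}\label{defh}
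h(s,w)=\lim_{\delta\downarrow0}\int_0^\infty\zeta\,\Phi_2(\zeta,s)\,e^{-w\zeta^2-\delta\zeta^3}d\zeta .
\end{equation}
The regularization can be dropped for $w>0$. We will see that the limit exists for all real $w$.

\begin{theorem}
Locally uniformly in $(s,w)\in\R^2$,
\begin{equation}\label{limit}
\lim_{N\to\infty}2^{-\frac92}N^{-\frac12}P_N\Big(\sqrt{2N}+2^{-\frac{11}6}N^{-\frac16}s,\ \frac12+2^{-\frac83}N^{-\frac13}w\Big)=P(s,w),
\end{equation}
where
\begin{equation}\label{main}
P(s,w)=\frac4{\pi^2}\,\cF_1(s)\int_s^\infty h(x,w)\,h(x,-w)\,dx .
\end{equation}
The function $P$ is a probability density, and \eqref{limit} also holds in $L^1(\R^2)$. The marginal $P(w)=\int_\R P(s,w)\,ds$ satisfies
\begin{equation}\label{tail}
\log P(w)=-\frac{|w|^3}{12}+O(|w|^{3/2}),\qquad |w|\to\infty .
\end{equation}
\end{theorem}

Equations \eqref{limit}, \eqref{main} and the leading term of \eqref{tail} are the results of Ref.~\cite{Sch}. They were derived there from an ansatz for discrete orthogonal polynomials in a double scaling limit. A rigorous route is obtained by combining several papers. Nguyen and Remenik \cite{NR} wrote $P_N$ in terms of Fredholm determinants, starting from the extended kernel of Ref.~\cite{TW07} and the path-integral kernels of Refs.~\cite{CQR,BCR}. They deduced convergence in distribution to the law computed in Ref.~\cite{MQR}. Baik, Liechty and Schehr \cite{BLS} had shown that this law, once rescaled, has the density \eqref{main}. Bothner and Liechty \cite{BL} obtained an expansion of the tail which is much more precise than \eqref{tail}.

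Our contribution is a direct proof, which uses none of these results. It is simpler at three points.
\begin{enumerate}
\item For finite $N$ we need only the Karlin--McGregor formula and one integration by parts. No correlation kernel, continuum limit of Fredholm determinants or truncation of the time interval is involved.
\item For large $N$ the main terms are integrals built from one function, $z^{-2N}$ times a Gaussian. A Taylor expansion and three monotonicity inequalities replace the asymptotics of orthogonal polynomials.
\item In the Lax pair we compute only the $s$-equation. The $\zeta$-equation, whose verification is the longest part of Ref.~\cite{BLS}, follows from Gronwall's inequality. The same inequality gives the upper bound in \eqref{tail}.
\end{enumerate}

Several ingredients have precedents. The Karlin--McGregor formula was combined with images in Ref.~\cite{KIK} to obtain the law of $M$. The idea that varying a barrier produces a rank one perturbation comes from Refs.~\cite{MQR,NR}, and Eq.~\eqref{finite} below has the same structure as Theorem 1.6 of Ref.~\cite{NR}. The resolvent formula for $\Phi$ and the identity \eqref{factor} are due to Ref.~\cite{BLS}, and the normalization \eqref{norm} to Ref.~\cite{MQR}; we give shorter proofs of them. Our treatment of the Lax pair adapts classical arguments of inverse scattering \cite{ZS,AS}.

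Apart from the Karlin--McGregor formula \cite{KM}, the proof of the theorem quotes only the following facts about $q$ and $\cF_1$. Let $\cB_s$ be the trace class operator on $L^2(0,\infty)$ with kernel $\Ai(x+y+s)$, and let $b_s(x)=\Ai(x+s)$. Then, for all real $s$,
\begin{equation}\label{facts}
\|\cB_s\|<1,\qquad q(s)=\big[(1-\cB_s^2)^{-1}b_s\big](0),\qquad \cF_1(s)=\det(1-\cB_s).
\end{equation}
The first two statements are from Ref.~\cite{TW94} and the third from Ref.~\cite{FS}. For \eqref{tail} we also use $q(s)\sim\sqrt{-s/2}$ as $s\to-\infty$ \cite{HM}.

Section \ref{s:finite} contains the exact formula for $P_N$, and section \ref{s:scaling} its large $N$ limit. In section \ref{s:psi} we bring the limit to the form \eqref{main}, check its normalization and relate it to the Airy$_2$ process. Section \ref{s:concl} is a short conclusion. The tail \eqref{tail} is treated in Appendix \ref{s:tail}.

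\section{The joint density in terms of contour integrals}\label{s:finite}

In this section $N$ is fixed. We compute the probability that the walkers stay below a barrier with one step, and obtain $P_N$ by differentiating it.

\subsection{A barrier with one step}

Let $p_t(x)=(2\pi t)^{-1/2}e^{-x^2/2t}$. By the method of images, Brownian motion killed at $0$ and at $a$ has the transition density
\[
p^a_t(\xi,x)=\sum_{l\in\mathbb Z}\big[p_t(x+2la-\xi)-p_t(x+2la+\xi)\big].
\]
For $a=\infty$ only the term $l=0$ is kept. Define $u_n$ and $u_n^a$ by
\begin{equation}\label{un}
e^{\xi^2/2}p_t(x-\xi)=\sum_{n\ge0}u_n(t,x)\frac{\xi^n}{n!},\qquad u^a_n(t,x)=\sum_{l\in\mathbb Z}u_n(t,x+2la).
\end{equation}
These functions solve $\partial_tu=\frac12\partial_x^2u$. The function $u_n$ is $p_t(x)$ times a polynomial in $x$ with the parity of $n$, and $u_n(1,x)=x^np_1(x)$. For odd $n$, $u_n^a$ is odd and $2a$-periodic in $x$, so it vanishes at $x=0$ and $x=a$. Moreover
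\begin{equation}\label{taylor}
e^{\xi^2/2}p^a_t(\xi,x)=2\sum_{n\text{ odd}}u^a_n(t,x)\frac{\xi^n}{n!},\qquad
e^{(\xi^2+\xi'^2)/2}p_1^\infty(\xi,\xi')=\frac{2}{\sqrt{2\pi}}\sum_{n\text{ odd}}\frac{(\xi\xi')^n}{n!}.
\end{equation}

Fix $\tau\in(0,1)$, and let $M_1$ and $M_2$ be the maxima of $x_N$ on $[0,\tau]$ and on $[\tau,1]$. The Karlin--McGregor formula states that $\det p^a_t(\xi_i,y_j)$ is the transition density of $N$ ordered Brownian motions, killed when two of them meet or one of them leaves $(0,a)$. We apply it on both time intervals and integrate over the positions at time $\tau$ by Andr\'eief's identity. For conditioned bridges from $\xi_i$ to $\xi_i'$ this gives
\[
\Pr(M_1<a,\,M_2<b)=\frac{\det\big[\int_0^{a\wedge b}p^a_\tau(\xi_i,x)\,p^b_{1-\tau}(\xi'_j,x)\,dx\big]}{\det\big[p^\infty_1(\xi_i,\xi'_j)\big]} .
\]
Multiply both determinants by $\prod_ie^{(\xi_i^2+\xi_i'^2)/2}$ and divide them by $\prod_i\xi_i\xi_i'\prod_{i<j}(\xi_j^2-\xi_i^2)(\xi_j'^2-\xi_i'^2)$. As the endpoints tend to $0$, each converges to the determinant of the Taylor coefficients with indices $m,n\in\{1,3,\dots,2N-1\}$. By \eqref{taylor}, the matrix in the denominator is diagonal. Hence, for the excursions and for $a,b>0$,
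\begin{equation}\label{H}
\begin{gathered}
H_\tau(a,b):=\Pr(M_1\le a,\,M_2\le b)=\det G,\\
G_{mn}=\frac{2\sqrt{2\pi}}{m!}\int_0^{a\wedge b}u^a_m(\tau,x)\,u^b_n(1-\tau,x)\,dx .
\end{gathered}
\end{equation}
Weak convergence gives this at the continuity points of $H_\tau$, and thus everywhere, since $\det G$ is continuous.

\subsection{Variation of the barrier}

The integrand in \eqref{H} vanishes at the upper limit. Therefore $G$ is $C^1$ in $(a,b)$, also across $a=b$, and its first derivatives are obtained by differentiating under the integral. Take an interval $J=(c,d]$ with $c>0$, and a subdivision $(a_i)$ of it. Both $\Pr(M_1\in J,\,M_2<M_1)$ and $\Pr(M_1\in J,\,M_2\le M_1)$ lie between
\[
\sum_i\big[H_\tau(a_{i+1},a_i)-H_\tau(a_i,a_i)\big]\quad\text{and}\quad\sum_i\big[H_\tau(a_{i+1},a_{i+1})-H_\tau(a_i,a_{i+1})\big].
\]
As the mesh tends to $0$, both sums tend to $\int_J\partial_1H_\tau(a,a)\,da$, where $\partial_1$ acts on the first argument. Thus $M_1\ne M_2$ almost surely. Applying this to all rational $\tau$ shows that $\tau_M$ is almost surely unique, and the integral equals $\Pr(M\in J,\,\tau_M<\tau)$.

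From now on $M$ denotes a real variable and $G$ is evaluated at $a=b=M$. We have shown that
\begin{equation}\label{Ptrace}
P_N(M,\tau)=\partial_\tau\tr\big[(\adj G)\,\partial_1G\big],
\end{equation}
where $\adj$ is the adjugate matrix.

The semigroup property and \eqref{taylor} give $u^M_n(1,\xi)=\int_0^Mp^M_\tau(\xi,x)u^M_n(1-\tau,x)\,dx$. Divide by $p_1(\xi)$ and take the coefficient of $\xi^m$, denoted $[\xi^m]$. This yields
\begin{equation}\label{G}
G_{mn}=[\xi^m]\,\frac{u_n^M(1,\xi)}{p_1(\xi)}=\delta_{mn}-2\sum_{l\ge1}[\xi^m]\,(2lM-\xi)^n\,e^{2lM\xi-2l^2M^2},
\end{equation}
where the images $l$ and $-l$ contribute equally because $m$ and $n$ are odd. In particular $G$ does not depend on $\tau$, and in \eqref{Ptrace} only $\partial_1G$ has to be differentiated.

This is done as in Hadamard's variational formula. Write $u=u^M_m(\tau,x)$, $\dot u=\partial_au^a_m(\tau,x)|_{a=M}$ and $v=u^M_n(1-\tau,x)$, with primes for $x$-derivatives. Differentiating $u_m^a(\tau,0)=u_m^a(\tau,a)=0$ in $a$ gives $\dot u=0$ at $x=0$ and $\dot u=-u'$ at $x=M$. Since $v$ vanishes at both ends,
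\[
\partial_\tau\int_0^M\dot u\,v\,dx=\frac12\int_0^M(\dot u''v-\dot u\,v'')\,dx=\frac12\,u'v'\Big|_{x=M}.
\]
Finally, $u_n'$ is even for odd $n$, so that $(u_n^M)'(t,M)=2d_n(t)$ with $d_n(t)=\sum_{l=1,3,5,\dots}u_n'(t,lM)$. Therefore
\begin{equation}\label{Pd}
P_N(M,\tau)=4\sqrt{2\pi}\,\sum_{m,n}d_n(1-\tau)\,(\adj G)_{nm}\,\frac{d_m(\tau)}{m!}.
\end{equation}

\subsection{Contour integrals}

The three factors in \eqref{Pd} can all be written with the functions
\begin{equation}\label{fl}
f_l(z)=z^{-2N}\exp\Big\{\frac{M^2}2\Big[z^2-1-\frac{(z-l)^2}{\tau}\Big]\Big\}.
\end{equation}
Put $m=2N-1-2j$ and $n=2N-1-2k$, with $0\le j,k<N$, and define
\begin{align}
K_{jk}&=2\sum_{l\ge1}\oint\frac{f_l(z)}{f_l(2l-z)}\,\frac{z^{2j}}{(2l-z)^{2k+1}}\,\frac{dz}{2\pi i},\label{K}\\
U_j&=\sum_{l=1,3,\dots}\oint(z-l)\,z^{2j}f_l(z)\,\frac{dz}{2\pi i},\qquad
V_k=\sum_{l=1,3,\dots}\int_\uparrow\frac{l-z}{z^{2k+1}f_l(z)}\,\frac{dz}{2\pi i}.\label{UV}
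\end{align}
Here $\oint$ runs counterclockwise around $0$, and $\int_\uparrow$ runs upwards along a vertical line. The choice of this line is free in each term, because the integrand is entire and, as $\tau<1$, has Gaussian decay in vertical strips.

Setting $\xi=Mz$ in \eqref{G} and in \eqref{un}, Cauchy's formula gives
\[
M^{m-n}G_{mn}=\delta_{jk}-K_{jk},\qquad \frac{M^m d_m(\tau)}{m!}=\frac{Me^{M^2/2}}{\sqrt{2\pi}\,\tau^{3/2}}\,U_j .
\]
For the third factor we use the Gaussian integral $p_{1-\tau}(x)=\int_\R p_1(x+iy)p_\tau(y)\,dy$. Together with \eqref{un}, it gives
\[
u_n(1-\tau,x)=\int_\R u_n(1,x+iy)\,p_\tau(y)\,dy=\frac1{\sqrt\tau}\int_\uparrow\xi^n\,e^{-\xi^2/2+(\xi-x)^2/2\tau}\,\frac{d\xi}{2\pi i}.
\]
Differentiating in $x$ and setting $x=lM$, $\xi=Mz$, we find $M^{-n}d_n(1-\tau)=M^2e^{-M^2/2}\tau^{-3/2}V_k$. The powers $M^m$ and $M^{-n}$ amount to a diagonal conjugation of $G$, so \eqref{Pd} becomes
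\begin{equation}\label{finite}
P_N(M,\tau)=\frac{4M^3}{\tau^3}\;V^{\mathsf T}\adj(1-K)\,U .
\end{equation}

\section{The double scaling limit}\label{s:scaling}

We now let $N\to\infty$ in \eqref{finite}. With $\eps=(2/N)^{1/3}$, the prefactor in \eqref{limit} is $\eps^{3/2}/32$, and the arguments are $M=2\eps^{-3/2}+\eps^{1/2}s/4$ and $\tau=\frac12+\eps w/8$. Thus
\begin{equation}\label{scal}
N=\frac2{\eps^3},\qquad M^2=2N+\frac s\eps+O(\eps),\qquad \kappa:=\frac{M^2}2\Big(\frac1\tau-1\Big)=N-\frac w{\eps^2}+O(\eps^{-1}).
\end{equation}
Fix $\eta\ge1$ and assume $|s|,|w|\le\eta$. In this section $N$ is large, and the constants $c,C>0$ depend only on $\eta$.

The limits will be expressed through the integrals
\begin{equation}\label{h0}
\Ai(y)=\frac1\pi\int_{\R+i\eta}e^{2i\theta(\zeta,y)}d\zeta,\qquad
h_0(y,w):=\frac12\int_{\R+i\eta}i\zeta\,e^{i\theta(\zeta,y)-w\zeta^2}d\zeta .
\end{equation}
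The second one converges whenever $4\eta+w>0$. The shift $\zeta\to\zeta-iw/4$ removes its quadratic term and gives
\begin{equation}\label{h0Ai}
h_0(y,w)=2^{-2/3}\pi\,\partial_y\Big[e^{w^3/24+wy/4}\Ai\big(2^{-2/3}(y+w^2/4)\big)\Big].
\end{equation}
Hence $h_0$ is real, does not depend on $\eta$, and decays with its derivatives faster than any exponential as $y\to+\infty$. We write
\[
g_{s,w}(x)=h_0(s+2x,w),\qquad x\ge0 .
\]

We take the circle in \eqref{K} and \eqref{UV} to have radius $r=1-\eps\eta$, and we put $\rho=1+\eps\eta$. The factors which depend on $j$ and $k$ then satisfy
\begin{equation}\label{powers}
|z|^{2j}\le e^{-\eps j},\quad |2l-z|^{-2k-1}\le e^{-\eps k}\quad(|z|=r),\qquad\quad |z|^{-2k-1}\le e^{-\eps k}\quad(\re z\ge\rho).
\end{equation}

\subsection{The nearest image}

The terms $l=1$ involve the function
\[
f(z):=f_1(z)=z^{-2N}e^{M^2(z-1)-\kappa(z-1)^2}.
\]
For small $v$ we have $\log f(1+v)=(M^2-2N)v+(N-\kappa)v^2-\frac23Nv^3+O(N|v|^4)$. So, by \eqref{scal},
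\begin{equation}\label{flim}
f(1+i\eps\zeta)=e^{i\theta(\zeta,s)-w\zeta^2+O(\eps)}
\end{equation}
uniformly for $\zeta$ in bounded subsets of $\mathbb C$.

To dominate the integrands, write $z=X+iY$. On the circle $|z|=r$, the moduli of $f(z)$ and $f(2-z)$ are functions of $X\le r$, and
\begin{align*}
\frac{d}{dX}\log|f(z)|&=M^2-\kappa(4X-2)\ \ge\ M^2-\kappa(4r-2)=\frac{8\eta+2w+O(\eps)}{\eps^2},\\
\frac{d}{dX}\log\Big|\frac{f(z)}{f(2-z)}\Big|&=2M^2-\frac{4N}{|2-z|^2}\ \ge\ 2M^2-\frac{4N}{\rho^2}=\frac{16\eta+O(\eps)}{\eps^2}.
\end{align*}
For $V_k$ we choose the line $X=\rho$, on which
\[
\frac{d}{d(Y^2)}\log|f(z)|=\kappa-\frac N{|z|^2}\ \ge\ \kappa-\frac N{\rho^2}=\frac{4\eta-w+O(\eps)}{\eps^2}.
\]
All three right-hand sides exceed $\eps^{-2}$. Parametrize the circle by $z=re^{i\eps t}$, $|t|\le\pi/\eps$, so that $r-X\ge c\eps^2t^2$, and the line by $z=\rho-i\eps t$. We integrate the three inequalities from $t=0$, where \eqref{flim} applies, and obtain
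\begin{equation}\label{gauss}
|f(z)|+\Big|\frac{f(z)}{f(2-z)}\Big|\le Ce^{-ct^2}\ \text{ on the circle},\qquad \frac1{|f(z)|}\le Ce^{-ct^2}\ \text{ on the line}.
\end{equation}
On both contours we also have $|z-1|\le\eps(\eta+|t|)$.

Now fix $x,y\ge0$, and let $j=\lfloor x/\eps\rfloor$, $k=\lfloor y/\eps\rfloor$ and $\zeta=t+i\eta$. On the circle, $z=1+i\eps\zeta+O(\eps^2)$ for fixed $t$, so that $z^{2j}\to e^{2ix\zeta}$ and $(2-z)^{-2k-1}\to e^{2iy\zeta}$. On the line, $z=1-i\eps\zeta$ and $z^{-2k-1}\to e^{2iy\zeta}$. The oriented measure $dz/2\pi i$ is $\eps z\,dt/2\pi$ on the circle and $\eps\,dt/2\pi$ on the line. By \eqref{h0}, \eqref{powers}--\eqref{gauss} and dominated convergence, the terms $l=1$ satisfy
\begin{equation}\label{conv}
\eps^{-1}K_{jk}\to\Ai(x+y+s),\qquad \pi\eps^{-2}U_j\to g_{s,w}(x),\qquad \pi\eps^{-2}V_k\to g_{s,-w}(y),
\end{equation}
together with the bounds, valid for all $0\le j,k<N$,
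\begin{equation}\label{dom}
\eps^{-1}|K_{jk}|\le Ce^{-\eps j-\eps k},\qquad \eps^{-2}|U_j|\le Ce^{-\eps j},\qquad \eps^{-2}|V_k|\le Ce^{-\eps k}.
\end{equation}

\subsection{The other images}

Crude bounds suffice for the remaining terms. We use only that $M^2/2N$, $\kappa/N$ and $r$ tend to $1$. On the circle, \eqref{fl} and \eqref{gauss} give
\begin{align*}
\Big|\frac{f_l(z)}{f_l(2l-z)}\Big|&\le\Big(\frac{2l+1}r\Big)^{2N}e^{-2l(l-1)M^2}\le e^{-lN}&&(l\ge2),\\
|f_l(z)|&\le|f(z)|\,e^{-(l-1)^2M^2/2}\le Ce^{-lN}&&(l\ge3).
\end{align*}
In the term $l\ge3$ of $V_k$ we take the line $z=l+iY$. There $\log|z|^2\le(|z|^2-1)/3$, so that
\[
\frac1{|f_l(z)|}=|z|^{2N}e^{-M^2(l^2-1)/2-\kappa Y^2}\le e^{-N(l^2-1+Y^2)/2}\le e^{-lN-Y^2}.
\]
By \eqref{powers}, these terms contribute in total $O(e^{-N-\eps j-\eps k})$ to $K_{jk}$, $O(e^{-N-\eps j})$ to $U_j$ and $O(e^{-N-\eps k})$ to $V_k$. Hence \eqref{conv} and \eqref{dom} hold for the full sums.

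\subsection{The limit of the joint density}

Regard the three left-hand sides of \eqref{conv} as step functions $\mathcal K_N(x,y)$, $\mathcal U_N(x)$ and $\mathcal V_N(y)$, equal to $0$ when an index exceeds $N-1$. We write $\langle\varphi,\chi\rangle=\int_0^\infty\varphi\chi\,dx$, without complex conjugation.

By \eqref{conv} and \eqref{dom}, $\mathcal U_N\to g_{s,w}$ and $\mathcal V_N\to g_{s,-w}$ in $L^2(0,\infty)$, and $\mathcal K_N\to\cB_s$ in Hilbert--Schmidt norm. Since $\|\cB_s\|<1$, it follows that $(1-\mathcal K_N)^{-1}\to(1-\cB_s)^{-1}$ in norm. By \eqref{dom} and Hadamard's inequality, the $n$th term of the Fredholm series of $\det(1-\mathcal K_N)=\det(1-K)$ is at most $C^nn^{n/2}/n!$ in modulus. Dominated convergence then gives $\det(1-\mathcal K_N)\to\det(1-\cB_s)=\cF_1(s)$.

In this notation, \eqref{finite} reads
\[
\frac{\eps^{3/2}}{32}P_N(M,\tau)=\frac{\eps^{9/2}M^3}{8\pi^2\tau^3}\,\det(1-\mathcal K_N)\,\big\langle\mathcal V_N,(1-\mathcal K_N)^{-1}\mathcal U_N\big\rangle .
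\]
Since $\eps^{3/2}M\to2$ and $\tau\to\frac12$, the limit \eqref{limit} exists and equals
\begin{equation}\label{resolvent}
P(s,w)=\frac8{\pi^2}\,\cF_1(s)\,\big\langle g_{s,-w},(1-\cB_s)^{-1}g_{s,w}\big\rangle .
\end{equation}
The argument applies unchanged along any sequence $(s_N,w_N)\to(s,w)$, so the convergence is locally uniform.

\section{The limiting density in terms of the psi-function}\label{s:psi}

In this section we solve the Lax pair with the resolvent of $\cB_s$, and then show that \eqref{resolvent} equals \eqref{main}.

\subsection{Solution of the Lax pair}

The operator $\cB_s$ maps both $L^2$ and the space $C_b$ of bounded continuous functions on $[0,\infty)$ into $L^2\cap C_b$, and it depends smoothly on $s$. Hence $1\pm\cB_s$ are invertible on $C_b$ as well. For $\im\zeta\ge0$, let $E(x)=e^{i\theta(\zeta,s+2x)}$ and $R^\pm_s=(1\pm\cB_s)^{-1}b_s$, and define the vector $\Psi(\zeta,s)$ by
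\begin{equation}\label{Psi}
\begin{aligned}
\Psi_1&=\big[(1+\cB_s)^{-1}E\big](0)=e^{i\theta(\zeta,s)}\Big(1-\int_0^\infty R_s^+(x)e^{2i\zeta x}dx\Big),\\
\Psi_2&=i\big[(1-\cB_s)^{-1}E\big](0)=ie^{i\theta(\zeta,s)}\Big(1+\int_0^\infty R_s^-(x)e^{2i\zeta x}dx\Big).
\end{aligned}
\end{equation}
The second expressions follow from $(\cB_s\varphi)(0)=\langle b_s,\varphi\rangle$ and the symmetry of $\cB_s$. We claim that
\begin{equation}\label{RePsi}
\Phi(\zeta,s)=\re\Psi(\zeta,s)\qquad\text{for real }\zeta .
\end{equation}

\paragraph{Asymptotics.} Fix any real $s_0$. For $s\ge s_0$ the $L^2$ norms of $R_s^\pm$ are bounded. The equation $R_s^\pm=b_s\mp\cB_sR_s^\pm$ then shows that $R_s^\pm(x)$ and its $x$-derivative are $O(e^{-s-x})$. Thus $\Psi$ is analytic in a neighbourhood of $\im\zeta\ge0$. With one integration by parts we get, for $\im\zeta\ge0$ and $s\ge s_0$,
\begin{equation}\label{err}
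\Psi=e^{i\theta}\left[\binom1i+\mathcal E\right],\qquad |\mathcal E|\le\frac{Ce^{-s}}{1+|\zeta|},\qquad|\partial_\zeta\mathcal E|\le Ce^{-s},
\end{equation}
where $C$ depends on $s_0$. In particular $\re\Psi$ satisfies \eqref{asym}.

\paragraph{The $s$-equation.} Put $\varphi=(1-\cB_s^2)^{-1}E$, $\chi=\cB_s\varphi$ and $Q=(1-\cB_s^2)^{-1}b_s$. Then $\Psi_1=\varphi(0)-\chi(0)$ and $\Psi_2=i[\varphi(0)+\chi(0)]$. We have $\partial_sE=i\zeta E$ and, integrating by parts,
\[
\partial_s\cB_s^2=-b_s\langle b_s,\cdot\,\rangle,\qquad \partial_s(\cB_sE)=-i\zeta\,\cB_sE-E(0)\,b_s .
\]
Differentiate the equations $(1-\cB_s^2)\varphi=E$ and $(1-\cB_s^2)\chi=\cB_sE$. Since $\langle b_s,\varphi\rangle=\chi(0)$ and $E(0)+\langle b_s,\chi\rangle=\varphi(0)$, the result is
\[
\partial_s\varphi=i\zeta\varphi-\chi(0)\,Q,\qquad \partial_s\chi=-i\zeta\chi-\varphi(0)\,Q .
\]
By \eqref{facts}, $Q(0)=q(s)$. Setting $x=0$ therefore gives $\partial_s\Psi=B\Psi$.

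\paragraph{The $\zeta$-equation.} For $\im\zeta\ge0$, the Hermitian part of $B$ has norm at most $|q|+\im\zeta$. By Gronwall's inequality, every solution of $\partial_sZ=BZ$ satisfies
\begin{equation}\label{gronwall}
|Z(s)|\le e^{L(s)+(s'-s)\im\zeta}\,|Z(s')|\quad\text{for }s'>s,\qquad L(s):=\int_s^\infty|q(x)|\,dx .
\end{equation}
Take $\zeta$ real and $Z=\partial_\zeta\Psi-A\Psi$. The $s$-equation gives
\[
\partial_sZ-BZ=(\partial_\zeta B-\partial_sA+BA-AB)\Psi=2(2q^3+sq-q'')\begin{pmatrix}0&1\\1&0\end{pmatrix}\Psi=0 .
\]
As $s\to\infty$ we have $q,q'\to0$. So, by \eqref{err}, both $\partial_\zeta\Psi$ and $A\Psi$ equal $i(4\zeta^2+s)e^{i\theta}\binom1i+o(1)$, and $Z\to0$. Letting $s'\to\infty$ in \eqref{gronwall} shows that $Z=0$. As $A$ and $B$ are real, $\re\Psi$ solves \eqref{lax}, which proves \eqref{RePsi}.

\subsection{The function $h$ and the proof of Eq.~(\ref{main})}

Insert $\Phi_2=\re\Psi_2$ into \eqref{defh}, and rotate the half-line of integration to $\arg\zeta=\pi/4$. This is allowed by \eqref{err}, because $\frac43\sin3\alpha+\delta\cos3\alpha>0$ for $0\le\alpha\le\pi/4$ and $0<\delta\le1$. On the rotated line we can let $\delta\to0$ by dominated convergence. So the limit \eqref{defh} exists for every real $w$. From \eqref{Psi} we have $\overline{\Psi_2(\zeta,s)}=-\Psi_2(-\bar\zeta,s)$, and therefore
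\begin{equation}\label{hcontour}
h(s,w)=\frac12\int_\Gamma\zeta\,\Psi_2(\zeta,s)\,e^{-w\zeta^2}d\zeta ,
\end{equation}
where $\Gamma$ runs along two rays from $e^{3\pi i/4}\infty$ through $0$ to $e^{\pi i/4}\infty$.

The contour $\Gamma$ can be replaced by any line $\R+i\eta$ with $\eta\ge0$ and $4\eta+w>0$. Indeed, on the connecting segments $\zeta=t+iy$, $\eta\le y\le|t|$, one has
\[
\big|e^{i\theta-w\zeta^2}\big|=e^{-(4y+w)(t^2-y^2)-\frac83y^3-sy}\le Ce^{-ct^2}.
\]
For the same reason $\Gamma$ can be used in \eqref{h0}. Substituting \eqref{Psi} into \eqref{hcontour} and exchanging the integrals, we find
\begin{equation}\label{hres}
h(s,w)=g_{s,w}(0)+\langle R_s^-,g_{s,w}\rangle=\big[(1-\cB_s)^{-1}g_{s,w}\big](0).
\end{equation}

It remains to differentiate the scalar product in \eqref{resolvent}. Write $g_\pm=g_{s,\pm w}$ and $\tilde g_\pm=(1-\cB_s)^{-1}g_\pm$, with primes for $x$-derivatives. Since $\partial_sg_\pm=\frac12g_\pm'$,
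\[
\partial_s\big\langle g_-,(1-\cB_s)^{-1}g_+\big\rangle=\tfrac12\langle g_-',\tilde g_+\rangle+\tfrac12\langle\tilde g_-,g_+'\rangle+\langle\tilde g_-,(\partial_s\cB_s)\tilde g_+\rangle .
\]
The operator $\partial_s\cB_s$ is symmetric, and $(\partial_s\cB_s)\tilde g_\pm=(\cB_s\tilde g_\pm)'=\tilde g_\pm'-g_\pm'$. The last term is thus $\frac12\langle\tilde g_-'-g_-',\tilde g_+\rangle+\frac12\langle\tilde g_-,\tilde g_+'-g_+'\rangle$. The sum reduces to $\frac12\int_0^\infty(\tilde g_-\tilde g_+)'dx$, which is $-\frac12h(s,w)h(s,-w)$ by \eqref{hres}. The scalar product vanishes as $s\to\infty$, so
\begin{equation}\label{factor}
\big\langle g_{s,-w},(1-\cB_s)^{-1}g_{s,w}\big\rangle=\frac12\int_s^\infty h(x,w)\,h(x,-w)\,dx .
\end{equation}
Together with \eqref{resolvent}, this proves \eqref{limit} and \eqref{main}.

\subsection{Normalization}

Being a limit of densities, $P$ is nonnegative. To find its mass, parametrize $\Gamma$ by $\zeta^2=i\lambda$, $\lambda\in\R$. Then \eqref{h0} becomes a Fourier integral,
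\[
g_{s,w}(x)=-\frac14\int_\R e^{i\theta(\zeta,s+2x)}\,e^{-iw\lambda}\,d\lambda .
\]
Since $\im\zeta=\sqrt{|\lambda|/2}$ and $d\lambda=-2i\zeta\,d\zeta$, Parseval's identity gives
\begin{gather*}
\int_\R\|g_{s,w}\|_2^2\,dw=\frac\pi{32}\int_\R\frac{|e^{i\theta(\zeta,s)}|^2}{\im\zeta}\,d\lambda<\infty,\\
\int_\R g_{s,w}(x)\,g_{s,-w}(y)\,dw=\frac\pi8\int_\R e^{2i\theta(\zeta,s+x+y)}d\lambda=-\frac{\pi^2}8\Ai'(x+y+s).
\end{gather*}
By the first line, the second holds as a trace norm convergent integral of rank one operators. Hence \eqref{resolvent} and \eqref{facts} give
\begin{equation}\label{norm}
\int_\R P(s,w)\,dw=-\cF_1(s)\tr\big[(1-\cB_s)^{-1}\partial_s\cB_s\big]=\cF_1'(s).
\end{equation}
So $P$ has mass one, and Scheff\'e's lemma gives the convergence in $L^1(\R^2)$.

\subsection{Relation to the Airy$_2$ process}

The application to the polymer needs one more quoted result, which plays no role in the proof of the theorem. By Theorem 2 of Ref.~\cite{MQR}, the maximum $m$ of $\mathcal A_2(u)-u^2$ and its position $t$ have the jpdf
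\[
\hat P(m,t)=2^{1/3}\cF_1(2^{2/3}m)\,\big\langle\psi_{-t,m}(2^{1/3}\,\cdot),(1-\cB_{2^{2/3}m})^{-1}\psi_{t,m}(2^{1/3}\,\cdot)\big\rangle,
\]
where $\psi_{t,m}(x)=2e^{xt}[t\Ai(x+m+t^2)+\Ai'(x+m+t^2)]$. For $s=2^{2/3}m$ and $w=2^{4/3}t$, Eq.~\eqref{h0Ai} reads $g_{s,w}(x)=2^{-7/3}\pi\,e^{w^3/24+ws/4}\,\psi_{t,m}(2^{1/3}x)$. Comparing with \eqref{resolvent}, we recover the relation of Refs.~\cite{Sch,BLS},
\[
\hat P(m,t)=4\,P(2^{2/3}m,\,2^{4/3}t).
\]
By \eqref{tail}, the density of the position then satisfies $\log\hat P(t)=-\frac43|t|^3+O(|t|^{3/2})$.

\section{Conclusion}\label{s:concl}

We have derived Schehr's formula directly from the definition of non-intersecting excursions. Only the nearest image survives the large $N$ limit, and a single cubic expansion, Eq.~\eqref{flim}, produces both the kernel of $\cF_1$ and the phase $\theta$ of the psi-function. The product $h(x,w)h(x,-w)$ in \eqref{main} appears as the boundary term in an integration by parts. The representation \eqref{hcontour} is valid for both signs of $w$, and we use it in the appendix to prove the last assertion of the theorem.

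\appendix

\section{The tail of the marginal density $P(w)$}\label{s:tail}

Since $P(s,w)$ is even in $w$, we take $w\ge1$. Write $\Psi_2=ie^{i\theta}\mu$. Applying \eqref{gronwall} to $Z=\Psi$, and letting $s'\to\infty$ with the help of \eqref{err}, we get
\begin{equation}\label{mu}
|\mu(\zeta,x)|\le\sqrt2\,e^{L(x)}\qquad(\im\zeta\ge0,\ x\in\R).
\end{equation}
For $h(x,w)$ we use \eqref{defh}, and for $h(x,-w)$ we use \eqref{hcontour} on the line $\R+iw/2$. This gives
\begin{equation}\label{two}
\begin{aligned}
h(x,w)&=\int_0^\infty t\,\Phi_2(t,x)\,e^{-wt^2}dt,\\
h(x,-w)&=\frac12\,e^{-\frac{w^3}{12}-\frac{wx}2}\int_\R\Big(it-\frac w2\Big)\,\mu\Big(t+\frac{iw}2,x\Big)\,e^{i\theta(t,x)-wt^2}dt .
\end{aligned}
\end{equation}

\paragraph{Upper bound.} From \eqref{mu} and \eqref{two}, for all real $x$,
\begin{equation}\label{hh}
|h(x,w)h(x,-w)|\le C\,e^{2L(x)-w^3/12-wx/2}.
\end{equation}
As $L$ is nonincreasing, \eqref{main} gives $P(s,w)\le C\cF_1(s)\,e^{2L(s)-w^3/12-ws/2}$. The product $\cF_1(s)e^{2L(s)}$ is bounded for $s\ge0$. For $s\le0$ it is at most $Ce^{-c|s|^3}$, by \eqref{F1} and $q(s)\sim\sqrt{-s/2}$. Therefore
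\[
P(w)\le Ce^{-w^3/12}\Big(1+\int_0^\infty e^{wy/2-cy^3}dy\Big)\le e^{-w^3/12+C'w^{3/2}} .
\]

\paragraph{Lower bound.} By \eqref{Psi} we have $\Phi_2(0,x)=0$, and by \eqref{err} we have $\partial_\zeta\Phi_2(0,x)=-x+o(1)$ as $x\to\infty$. Fix $s_0>0$ such that $\partial_\zeta\Phi_2(0,x)\le-1$ on $I=[s_0,s_0+3]$. Again by \eqref{err}, $\mu(t+iw/2,x)=1+O(1/w)$ uniformly in $t\in\R$ and $x\in I$. Rescaling $t$ by $w^{-1/2}$ in \eqref{two}, we find that, as $w\to\infty$ and uniformly on $I$,
\[
h(x,w)=\frac{\sqrt\pi}{4w^{3/2}}\big[\partial_\zeta\Phi_2(0,x)+o(1)\big],\qquad
h(x,-w)=-\frac{\sqrt{\pi w}}4\,e^{-\frac{w^3}{12}-\frac{wx}2}\,[1+o(1)] .
\]
For large $w$ their product is thus at least $cw^{-1}e^{-w^3/12-wx/2}$ on $I$. For $x>s_0+3$ we use \eqref{hh}. It follows that, for $s\in[s_0,s_0+1]$ and large $w$,
\[
\int_s^\infty h(x,w)h(x,-w)\,dx\ \ge\ e^{-w^3/12}\Big[\frac cw\,e^{-w(s_0+2)/2}-Ce^{-w(s_0+3)/2}\Big]\ \ge\ e^{-w^3/12-C'w}.
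\]
Since $P(s,w)\ge0$ for all $s$, integrating \eqref{main} over $[s_0,s_0+1]$ alone gives $P(w)\ge e^{-w^3/12-C''w}$. This proves \eqref{tail} and completes the proof of the theorem. \qed

\end{document}
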